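# The cost of invalidity in timed automata with unobservable resets

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learner of timed automata cannot see clock resets and has to guess them. Henry, Jéron and Markey discard the guesses that are *invalid* for the current observations. For reset-free event-recording automata, their test stores up to $2^m$ guesses per observation of length $m$. Its direct extension to deterministic timed automata with $k$ clocks would store $2^{km}$.

We determine how far these bounds can be lowered. For deterministic timed automata, invalidity is decidable in time $(27/4)^m$ up to a polynomial factor, whatever the number of clocks. Under the Strong Exponential Time Hypothesis, no smaller base works for all numbers of clocks and all maximal constants. Under the same hypothesis, the base $2$ is optimal for reset-free event-recording automata, already with one letter and maximal constant $1$.

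Both bases are also optimal, with no complexity assumption, for the size of a deterministic finite automaton that tells valid guesses from invalid ones.

## 1 Introduction

In active learning [Ang87], a learner collects labelled words from a teacher and generalizes them into an automaton. When the target is a deterministic timed automaton (DTA) [AD94], the words show actions and dates, but not the resets of the clocks. Event-recording automata avoid the issue because their resets are fixed by the actions, which is exploited in [GJP06].

Henry, Jéron and Markey [HJM20] consider *reset-free event-recording automata* (RERA), where an action may or may not reset its clock. They keep all reset guesses in a *timed observation graph* and prune the *invalid* ones, which no model of the observations can follow. An observation of length $m$ creates up to $2^m$ branches. Their conclusion asks for optimizations that would make the extension to DTAs affordable, and suggests storing fewer guesses.

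We measure what such optimizations can achieve. With $k$ clocks, a word carries $2^{km}$ guesses, and the easy remark that simultaneous resets are useless leaves $(k+1)^m$. We show that at most $(27/4)^m$ guesses are essentially different, *independently of $k$*. This gives the following bounds, up to polynomial factors.

| Setting | Time to decide invalidity | Excluded, for every $\varepsilon>0$ | Hard instances |
|---|---|---|---|
| RERA | $2^m$, from [HJM20] | $(2-\varepsilon)^m$ | one letter, maximal constant 1 |
| DTA | $(27/4)^m$ | $(27/4-\varepsilon)^m$ | two letters, clocks and constant depending on $\varepsilon$ |

The lower bounds on time assume the Strong Exponential Time Hypothesis (SETH). We also prove them unconditionally for the size of any deterministic finite automaton recognizing the valid guesses. They concern the invalidity test on given observations, and do not rule out learners that avoid this test.

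The closest work is [HJM20], which gives no lower bound for invalidity. Reset guesses are also enumerated in [ACZZZ20] for one clock and in [TZA24] for several, and are handed to an SMT solver in [XAZ22]. The approaches of [Wag23] and [DGS26] rest on Myhill–Nerode characterizations of the whole language. We know of no earlier bound on the number of guesses with a base independent of the number of clocks, nor of a hardness result for invalidity. Gold's hardness theorem [Gol78] relies on a bound on the number of states, whereas here the number of locations is free.

We borrow several tools. Describing clocks by their last reset is standard (see [CLP22]), as is viewing resets as moves in a game [BSJK11]. The upper bound uses the observation behind the removal of diagonal constraints [BPDG98]. The lower bound for DTAs uses the cycle lemma [DM47] and the grouping of variables of [LMS11].

The constructions are given in the main text. The algorithm and all proofs are in the appendix.

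## 2 Preliminaries

### 2.1 Timed words and resets

Fix a set $X$ of $k\ge1$ clocks and a maximal constant $K\in\mathbb N$. Automata are deterministic, have clocks $X$, and compare clocks with integers at most $K$. In the *DTA setting*, a transition may reset any subset of $X$. In the *RERA setting*, there is one clock $x_a$ per letter $a$, and an $a$-transition resets $\{x_a\}$ or $\emptyset$.

A *timed word* is a sequence of events $w=(a_1,t_1)\dots(a_n,t_n)$ with dates $0=t_0\le t_1\le\dots\le t_n$. In a concatenation $ww'$, the dates of $w'$ are shifted by the last date of $w$. Two nonnegative reals are *$K$-equivalent*, written $t\approx t'$, if $t-c$ and $t'-c$ have the same sign ($-$, $0$ or $+$) for all $c\in\{0,\dots,K\}$.

A *reset word* for $w$ is a sequence $\rho=r_1\dots r_n$ of allowed resets. After $j$ events, a clock $x$ *holds* the last position $i\le j$ with $x\in r_i$, or position $0$ if there is none. The set $H_j$ of held positions satisfies
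$$1\le |H_j|\le k,\qquad H_j\subseteq H_{j-1}\cup\{j\}.$$
In particular, a position that is no longer held is lost for good. We say that $\rho$ *measures* the pair $(i,j)$ if $i\in H_{j-1}$. Some clock then has value $t_j-t_i$ at event $j$.

The *$K$-closed word* $[w,\rho]$ is the sequence of triples $(a_j,z_j,r_j)$, where $z_j$ gives the $K$-equivalence class of each clock at event $j$, before the reset. For a word $u$ with the same letters as $w$ and dates $t'_j$, let
$$\Delta(w,u)=\{(i,j)\mid 0\le i<j\le n,\ t_j-t_i\not\approx t'_j-t'_i\}.$$
Then $[w,\rho]\ne[u,\rho]$ exactly when $\rho$ measures a pair of $\Delta(w,u)$. In that case $\rho$ *separates* $w$ from $u$.

### 2.2 Observations and invalidity

Let $\mathrm{Obs}$ be a set of $N\ge1$ timed words, called *observations*, each labelled $+$ or $-$. Their dates are rational and their maximal length is $m$. The *states* of the timed observation graph are the words $[w,\rho]$ where $w$ is a prefix of an observation. That observation is said to *follow* the state. The empty state is the *root*.

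**Definition 1.** A state is a *conflict* if it equals both $[w,\rho]$ and $[u,\rho]$ for two observations $w,u$ with opposite labels. A state $\gamma$ is *losing* if it is a conflict, or if for some $(a,z)$ all the words $\gamma\cdot(a,z,r)$, with $r$ allowed, are losing states. A state is *invalid* if one of its prefixes (possibly itself) is losing, and *valid* otherwise.

For RERA this is the invalidity of [HJM20], with their rule on prefixes applied last. For DTAs it is the direct extension.

*Example 1.* Take one clock, $K=1$ and one letter, and describe words by their dates. Let $(2,\,2.25,\,2.5)$ be positive, and let $(2,\,2.25,\,2.25)$ and $(2,\,2.5,\,3)$ be negative. Separating the first negative word requires a reset at event 2, while separating the second forbids it. The root is invalid.

A *strategy* $\sigma$ chooses an allowed reset from the $K$-closed word read so far and the next pair $(a,z)$. It thus assigns a reset word $\sigma(w)$ to every $w$. It *agrees* with a state if it prescribes all the resets of that state. It is *winning* if it agrees with no conflict. Equivalently, for every positive observation $w$, the reset word $\sigma(w)$ separates $w$ from all negative observations with the same letters.

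**Lemma 1.** *A state is valid if, and only if, some winning strategy agrees with it. The root is valid if, and only if, some automaton classifies all observations correctly.*

We study the time needed to decide validity, and the size of the following structures.

**Definition 2.** A *validity recognizer* for $\mathrm{Obs}$ is a deterministic finite automaton over the triples $(a,z,r)$ that accepts every valid state and rejects every invalid one. Its *size* is its number of nodes.

The observation graph gives a validity recognizer, and so does any merging of its nodes that preserves determinism and validity. For RERA it has at most $2^{m+1}N$ states, so validity is decidable in time $2^m\cdot\mathrm{poly}$. Throughout, $\mathrm{poly}$ denotes a polynomial in the size of the input.

SETH [IP01] states that for every $\delta>0$ there is a $q$ such that satisfiability of $q$-CNF formulas with $n$ variables cannot be decided in time $O(2^{(1-\delta)n})$.

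## 3 Compressing the observation graph

Only two things matter about a reset word: the timed words that it fails to separate, and the positions that it still holds. We call
$$\mathrm{cell}(w,\rho)=\{u\mid [u,\rho]=[w,\rho]\}$$
the *cell* of $w$ under $\rho$.

*Example 2.* Let $K=1$ and let $w$ have dates $(0.1,\,0.2,\,0.3,\,0.4)$. If every position is kept, the cell is $0<t_1<t_2<t_3<t_4<1$. Overwriting position 1 at event 3 gives the same cell, because the tightest bounds on $t_4$ come from positions 3 and 0.

In general, each event needs at most two of the held positions, however many clocks there are. This leads to our main counting result.

**Proposition 1.** *Fix $K$ and a timed word $w$ of length $n$. As $\rho$ ranges over all reset words, over all sets of clocks, the pair $(\mathrm{cell}(w,\rho),H_n)$ takes at most $(27/4)^n$ values.*

We therefore replace a state by its *summary* $(j,S,H)$, made of its length, the observations that follow it, and its held positions. Algorithm 1 in Appendix A computes the losing states from the summaries alone.

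**Theorem 1.** *In the DTA setting, with the alphabet, the clocks and $K$ part of the input, validity of a state is decidable in time $(27/4)^m\cdot\mathrm{poly}$. If the root is valid, an automaton classifying the observations correctly can be built within the same time. There is a validity recognizer of size at most $2k^kN(27/4)^m+1$.*

The factor $k^k$ only accounts for the names of the clocks.

## 4 Building hard sets of observations

Section 4.1 shows how observations can impose disjunctive conditions on a single reset word. Section 4.2 uses them to store one bit per event, and Section 4.3 to store almost $\log_2(27/4)$ bits per event.

### 4.1 From tests to observations

Here $k$ and $K\ge1$ are constants. Fix a *main word* $W$ over the letter $a$, whose first date exceeds $K$.

**Definition 3.** A *test* is a pair $(w,U)$ such that:

- $w$ is either $W$, or a nonempty prefix of $W$ followed by one or more $b$-events;
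- $U$ is a nonempty finite set of words with the same letters as $w$ and first date greater than $K$;
- for all $u\in U$ and $(i,j)\in\Delta(w,u)$, event $i$ is an $a$-event.

A reset word for $W$ *passes* the test if its restriction to the $a$-events of $w$, completed with empty resets, separates $w$ from at least one word of $U$.

In the RERA setting we only use tests with $w=W$. Only $x_a$ can then be reset, and we take $k=1$ below.

Consider $M$ tests, numbered from $0$, each with $|U|\le d$. Let $e$ be the least integer with $(k+1)^e>d$. We use the following words over $a$.

- $P$ has dates $(K+1,K+2)$ and $P'$ has dates $(K+1,K+1)$.
- $\mathrm{tag}(\tau)$ has an event at date $K+1$, followed by $\lceil\log_2M\rceil$ events whose delays are the binary digits of $\tau$.
- $Z$ has $2k+2$ events, numbered from $0$, with event $i$ at date $K+1+\frac{i}{k+1}$.
- For $0\le i\le k$, the word $Z_i$ is $Z$ with event $k+1+i$ postponed by $\frac1{2k+2}$.

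For the test $(w,U)$ with number $\tau$, form a list $(v_\ell)$ indexed by $\ell\in\{0,\dots,k\}^e$. It contains $P'w$ and all $Pu$ with $u\in U$, and is filled up with copies of $Pw$. The observations for this test are
$$Pw\ \mathrm{tag}(\tau)\ Z^e\quad(+),\qquad\qquad v_\ell\ \mathrm{tag}(\tau)\ Z_{\ell_1}\cdots Z_{\ell_e}\quad(-)\ \text{ for every }\ell .$$

With $k$ clocks, the last $e$ factors can separate all the negative words but one. That one has to be separated earlier. Let $\gamma_0$ be the state of length one that resets nothing.

**Proposition 2.** *These observations are computable in polynomial time. Their length exceeds that of the words in the tests by $O(1+\log M+\log d)$. Moreover:*

1. *an automaton classifying them correctly is computable in polynomial time;*
2. *$\gamma_0$ is valid if, and only if, some reset word for $W$ passes all the tests;*
3. *if the only test is $(W,U)$, and $D$ reset words separate $W$ from pairwise distinct subsets of $U$, then every validity recognizer has size at least $D$.*

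We call a set of observations *realized* when it is given together with an automaton of the setting that classifies it correctly. By item 1, our hard instances are realized, so they do come from a legitimate target.

*Remark 1.* In [HJM20], prefixes of observations are labelled too. To match this, pad our observations to a common length with $a$-events of delay $K+1$, and label all proper prefixes $-$. The proof of Proposition 2 is unaffected.

### 4.2 Dealing with one clock

Let $K=1$, and take a CNF formula whose variables are numbered $2,\dots,n+1$. The main word has $n+2$ events. The first is at date $2$ and all later delays equal $\frac1{2n+4}$. For each variable $i$ we modify $W$ in two ways:

- in $u_i^+$, the delay between events $i$ and $i+1$ is $0$;
- in $u_i^-$, the delays just before and just after event $i$ are both $\frac12$.

As in Example 1, separating $u_i^+$ requires a reset at event $i$, and separating $u_i^-$ forbids it. A clause becomes the test $(W,U)$, where $U$ contains $u_i^+$ for each positive literal and $u_i^-$ for each negative one.

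**Theorem 2.** *In the RERA setting, with one letter, $K=1$ and realized observations:*

1. *deciding whether a state is invalid is coNP-complete;*
2. *under SETH, it cannot be done in time $(2-\varepsilon)^m\cdot\mathrm{poly}$ for any $\varepsilon\in(0,1]$;*
3. *for infinitely many $m$, there are $O(m)$ observations of length $m$ whose validity recognizers all have size at least $2^m/m^{O(1)}$.*

### 4.3 Dealing with many clocks

**Theorem 3.** *For every $\varepsilon\in(0,1]$ there are constants $k$ and $K$ such that, in the DTA setting with two letters and realized observations:*

1. *under SETH, invalidity cannot be decided in time $(27/4-\varepsilon)^m\cdot\mathrm{poly}$;*
2. *for infinitely many $m$, there are $O(m)$ observations of length $m$ whose validity recognizers all have size at least $(27/4-\varepsilon)^m$.*

Finding many different cells is not enough for item 1. Tests are monotone, so a reset word with a very small cell could pose as several truth assignments at once. We prevent this by keeping all clocks busy, and by fixing a weight that such a reset word would have to exceed.

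**Lanes.** Let $T=2p+2$ with $p\ge1$. A *lane* is a sequence of $T$ events, called its *steps*. A *schedule* says which steps are held. It is a sequence of sets $Y_0,\dots,Y_T$ with $Y_0=Y_T=\emptyset$ and $Y_s\subseteq Y_{s-1}\cup\{s\}$. The two *tops* of a set of steps are its largest odd element and its largest even element, each taken to be $0$ if there is none. The *profile* of a schedule lists the tops of $Y_1,\dots,Y_{T-1}$.

**Lemma 2.** *The number $\Pi$ of profiles is at least $\left(\frac1p\binom{3p}{p}\right)^2$.*

Since $\binom{3p}{p}^{1/p}\to27/4$, we can fix $p$ such that $\Pi>(27/4-\varepsilon)^T$. We keep one schedule for each profile.

**Groups.** A *group* consists of $G$ lanes, and a *plan* gives one of the kept schedules to each lane. At step $s$, the *size* of a plan is the sum of the cardinalities of its $G$ sets $Y_s$, and its *weight* is the sum of their tops. Both lie in $\{0,\dots,2GT\}$.

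By the pigeonhole principle, there is a set $\mathcal F$ of
$$2^\beta\ \ge\ \frac{\Pi^G}{2\,(2GT+1)^{2T}}$$
plans, with $\beta$ an integer, that all have the same size $h_s$ and the same weight $\varphi_s$ at each step $s$. We fix $G$ so large that
$$2^\beta>(27/4-\varepsilon)^{GT},\tag{1}$$
and we set $k=h_1+\dots+h_{T-1}$ and $K=2GT^2$.

As $\mathcal F$ has at least two plans, with different profiles, some $\varphi_s$ is positive. In particular $k\ge1$.

**The main word.** Given $\nu\ge1$, take groups numbered $1,\dots,\nu'$, where $\nu'=\nu+2T-4$. The word $W$ is a sequence of *rounds*. In round $r$, each group $g$ with $1\le r-g+1\le T$ performs its step $r-g+1$, by increasing $g$. To do so it emits $G$ consecutive events, one per lane. Thus $|W|=GT\nu'$.

Round $r$ is *full* if $T-1\le r\le\nu'$. Each of the steps $1,\dots,T-1$ is then performed by exactly one group. The $\nu$ groups with $T-1\le g\le\nu'-T+2$ are *inner*. They perform their steps $1,\dots,T-1$ in full rounds.

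In all the words below, event $j$ has date $K+j+\theta_j$, with pairwise distinct *offsets* $\theta_j\in(0,1)$. Hence:

$(\ast)$ For two such words, $\Delta$ consists of the pairs $(i,j)$ with $1\le i<j\le i+K$ whose offsets are ordered differently in the two words.

In $W$, different lanes use disjoint subintervals of $(0,1)$. Within a lane, the steps listed by increasing offset are
$$1,\ 3,\ \dots,\ T-1,\ T,\ \dots,\ 4,\ 2.$$
Only the order of the offsets matters, so rationals with $O(\log|W|)$ bits suffice.

**Probes.** Let $g$ perform step $s<T$ in a full round $r$. Each plan of $\mathcal F$ designates, through its sets $Y_s$, a set of $h_s$ positions of group $g$. Let $\mathcal A(g,s)$ be the family of these sets.

Let $Q$ be any set of positions from the first $s$ steps of $g$ that meets every member of $\mathcal A(g,s)$. It gives a *probe test* $(w,\{u\})$. Both $w$ and $u$ copy $W$ until the end of round $r$, and then have one $b$-event for each $i\in Q$. The offset of this event is just above $\theta_i$ in $w$, and just below $\theta_i$ in $u$.

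Each $b$-event comes at most $GT^2+GT\le K$ events after its position $i$. By $(\ast)$, the test is passed exactly when some position of $Q$ is held at the end of round $r$.

**Reading a plan.** Let $\lambda$ be a lane and $1\le y\le s<T$. The word $u(\lambda,s,y)$ is obtained from $W$ by moving the offsets of steps $s+1,\dots,T$ of $\lambda$, keeping their mutual order. They go just below the offset of step $y$ if $y$ is odd, and just above it if $y$ is even. A lane spans at most $GT^2$ events. So by $(\ast)$, $\Delta(W,u(\lambda,s,y))$ consists of the pairs of steps $(y',s')$ of $\lambda$ with
$$y\le y'\le s<s',\qquad y'\equiv y\pmod 2.\tag{2}$$

For an inner group $g$ and $f\in\mathcal F$, let $U(g,f)$ contain all words $u(\lambda,s,y)$ where $\lambda$ is a lane of $g$ and $y$ is a nonzero top of the set $Y_s$ that $f$ gives to $\lambda$. This set is nonempty, since some $\varphi_s$ is positive. A reset word *selects* $f$ in $g$ if it separates $W$ from every word of $U(g,f)$.

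**Proposition 3.** *With $k$ clocks:*

1. *a reset word that passes all probe tests selects at most one plan in each inner group;*
2. *for every choice of plans $f_g\in\mathcal F$, some reset word passes all probe tests and selects $f_g$ in each inner group $g$.*

A group of $GT$ events thus behaves as $\beta$ free Boolean variables. Together with (1), this yields Theorem 3.

## 5 Conclusion

Extending invalidity from RERA to DTAs costs much less than the number of reset combinations suggests. The base of the exponential rises from $2$ to $27/4$ and no further. Merging nodes cannot lower either base, and under SETH no exact algorithm can.

Theorem 3 lets $k$ and $K$ grow as $\varepsilon$ decreases. We leave open the best base for each fixed $k\ge2$, and for DTAs with $K=1$. It would also be useful to know how much a learner can save by choosing membership queries that make the test easier.

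## A Algorithm

Let $\mathrm{Next}_j(H)$ be the family of subsets of $H\cup\{j+1\}$ of cardinality $\min(k,|H|+1)$. It has at most $k+1$ members.

**Algorithm 1.** $\mathrm{Lose}(j,S,H)$, with results memoized.

1. If $S$ contains two words of length $j$ with opposite labels, return true.
2. Partition the words of $S$ longer than $j$ according to the letter $a_{j+1}$ and the $K$-equivalence classes of $t_{j+1}-t_i$ for $i\in H$.
3. If some class $S'$ satisfies $\mathrm{Lose}(j+1,S',H')$ for all $H'\in\mathrm{Next}_j(H)$, return true. Otherwise return false.

## B Proofs

### B.1 Proofs of Section 2

**Proof of Lemma 1.** Let $\gamma$ be valid. Define a strategy that follows $\gamma$ along its prefixes, and otherwise moves from a non-losing state to a non-losing successor whenever the successors are states. This is possible by Definition 1. The strategy agrees only with non-losing states, so it is winning.

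Conversely, suppose a winning strategy agrees with a losing state, and take a longest one. It is not a conflict, so all its successors for some $(a,z)$ are losing. The strategy agrees with one of them, a contradiction. Hence all states that agree with a winning strategy are valid.

Given a winning strategy, take the states that agree with it as locations, with the classes $z$ as guards. Accept where a positive observation ends. This automaton has at most $Nm+1$ locations and classifies the observations correctly.

Conversely, an automaton defines a strategy: reset as the automaton does, and reset nothing once it blocks. Two words with the same $K$-closed word under this strategy receive the same verdict. So the strategy is winning if the automaton is correct. ∎

### B.2 Proofs of Section 3

**Proof of Proposition 1.** The case $n=0$ is trivial, so let $n\ge1$ and fix $\rho$. The *marks* at event $j$ are the pairs $(i,c)\in H_{j-1}\times\{0,\dots,K\}$. The mark $(i,c)$ has *owner* $i$ and *value* $t_i+c$.

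The *lower mark* is the one with greatest value at most $t_j$. It always exists. The *upper mark*, if any, is the one with least value at least $t_j$. Ties go to the largest owner. Call their owners $\mathrm{lo}(j)$ and $\mathrm{hi}(j)$.

*The functions lo and hi determine the cell.* Let $u$ have the same letters as $w$, with dates $t'_j$. We claim that $u\in\mathrm{cell}(w,\rho)$ exactly when $\Delta(w,u)$ contains none of the pairs $(\mathrm{lo}(j),j)$ and $(\mathrm{hi}(j),j)$. The condition is necessary because these pairs are measured. Assume it, and let us show by induction on $j$ that no measured pair $(i,j)$ is in $\Delta(w,u)$.

Take $i<i'$ in $H_{j-1}$. Then $i\in H_{i'-1}$, so $t_{i'}-t_i\approx t'_{i'}-t'_i$ by induction. Comparing the marks $(i,c)$ and $(i',c')$ amounts to comparing this nonnegative difference with the integer $c-c'\le K$. So the marks at event $j$ are ordered in the same way, ties included, in $w$ and in $u$.

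By assumption, the $j$-th date compares with the lower and upper marks in the same way in both words. Every other mark is at most the lower mark or at least the upper mark. By transitivity, the $j$-th date compares with all marks in the same way in both words. This completes the induction.

*Encoding.* For $0\le j\le n$, let
$$E_j=\{i\in H_j\mid i\in H_n,\text{ or } i\in\{\mathrm{lo}(j'),\mathrm{hi}(j')\}\text{ for some } j'>j\}.$$
Then $E_0=\{0\}$ and $E_n=H_n$. Also $\mathrm{lo}(j),\mathrm{hi}(j)\in E_{j-1}\subseteq H_{j-1}$. So $\mathrm{lo}(j)$ and $\mathrm{hi}(j)$ can be computed from $w$ and $E_{j-1}$, by applying their definition to the marks with owners in $E_{j-1}$.

We have $E_j\subseteq E_{j-1}\cup\{j\}$. An element of $E_{j-1}$ other than $\mathrm{lo}(j)$ and $\mathrm{hi}(j)$ is used at a later event or lies in $H_n$. It is therefore in $H_j$, and so in $E_j$. Hence $E_j$ is obtained from $E_{j-1}\cup\{j\}$ by removing some of $j$, $\mathrm{lo}(j)$ and $\mathrm{hi}(j)$.

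Record the removals with three bits per event, setting one bit for each removed position. In total $n+1-|H_n|\le n$ bits are set. From $w$ and these $3n$ bits we recover all the sets $E_j$ in turn, hence lo, hi, the cell and $H_n$. The number of codes is at most
$$\sum_{i\le n}\binom{3n}{i}\ \le\ 2^n\sum_{i\le 3n}\binom{3n}{i}2^{-i}\ =\ 2^n\left(\frac32\right)^{3n}=\left(\frac{27}4\right)^n.\qquad ∎$$

**Proof of Theorem 1.** First, Lose is monotone: if $S\subseteq\tilde S$ and $\tilde H\subseteq H$ with $|H|\le k$, then $\mathrm{Lose}(j,S,H)$ implies $\mathrm{Lose}(j,\tilde S,\tilde H)$. This follows by backward induction on $j$. Indeed, each class of $S$ lies in a class of $\tilde S$, and each member of $\mathrm{Next}_j(\tilde H)$ lies in a member of $\mathrm{Next}_j(H)$.

Now take a state with summary $(j,S,H)$. The classes $S'$ of line 2 correspond to the pairs $(a,z)$ that extend it. Any reset produces a held set contained in a member of $\mathrm{Next}_j(H)$. Conversely, each member is produced by some reset. If $|H|<k$, reset one of two clocks holding the same position. If $|H|=k$, reset one clock or none. By monotonicity and backward induction, $\mathrm{Lose}(j,S,H)$ is true exactly when the state is losing. Moreover, all recursive calls are made on summaries of states.

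If $w\in S$ and $w'$ is its prefix of length $j$, then $S$ consists of the observations with a prefix in the cell of $w'$. By Proposition 1, there are at most $N\sum_{j\le m}(27/4)^j\le2N(27/4)^m$ summaries, and each is processed in polynomial time. To decide validity, evaluate Lose on all prefixes of the given state. Following non-losing summaries from the root builds the automaton of Lemma 1.

For the recognizer, take as accepting nodes the non-losing summaries, each paired with a map saying which position of $H$ each clock holds. There are at most $k^k$ such maps. A node and a triple $(a,z,r)$ determine the next summary and map. Go to a rejecting sink if that summary is losing or has no observation. ∎

### B.3 Proofs of Section 4

**Proof of Proposition 2.** The bounds on time and length are clear. Every factor of an observation begins with a delay greater than $K$. So for two observations of the same test, $\Delta$ is the union of the sets $\Delta$ of their factors.

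We have $\Delta(P,P')=\{(1,2)\}$. The set $\Delta(Z,Z_i)$ contains only the pair formed by the events numbered $i$ and $k+1+i$. Indeed, their distance changes from $1$ to slightly more. Any other affected distance is a non-integer multiple of $\frac1{k+1}$ and changes by only $\frac1{2k+2}$.

*A family of strategies.* Fix a reset $r_1$, a reset word $\rho$ for $W$, and an index $\ell(\tau)$ for each test. Consider the following strategy.

- Play $r_1$, then $\emptyset$, then $\rho$ on the $a$-events of $w$, and $\emptyset$ on its $b$-events.
- The tag starts at the first $a$ after a $b$, or at event $|W|+3$ if no $b$ occurs. Reset a clock at each event of the tag. The classes of this clock reveal $\tau$.
- In the $c$-th of the last $e$ factors, reset a different clock at each of the $k$ events with number in $\{0,\dots,k\}\setminus\{\ell(\tau)_c\}$. Reset nothing else.

Observations of different tests receive different $K$-closed words. Within test $\tau$, the last $e$ factors separate the positive observation from exactly those negative ones whose index is not $\ell(\tau)$. So the strategy is winning exactly when, in every test, it separates $Pw$ from $v_{\ell(\tau)}$.

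*Item 1.* Take $r_1\ne\emptyset$, and let $\ell(\tau)$ be the index of $P'w$. The pair $(1,2)$ is measured, so the strategy is winning. The automaton of Lemma 1 is then built in polynomial time.

*Item 2.* If $\rho$ passes all tests, take $r_1=\emptyset$ and let $\ell(\tau)$ index a word $Pu$ with $u$ separated from $w$. This strategy is winning and agrees with $\gamma_0$.

Conversely, let $\sigma$ be a winning strategy that agrees with $\gamma_0$. Let $\rho$ be $\sigma(PW)$ without its first two resets. Fix a test $(w,U)$ and run $\sigma$ on its positive observation. In the $c$-th copy of $Z$, one of the $k+1$ events numbered $0,\dots,k$ is not held after event $k$. Call its number $\ell_c$.

The negative observation with index $\ell$ is not separated in the last $e$ factors. So $Pw$ is separated from $v_\ell$. Since $(1,2)$ is not measured, $v_\ell=Pu$ for some $u\in U$. Thus some pair $(i,j)\in\Delta(w,u)$ is measured within the factor $w$.

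On the $a$-events of $w$, the strategy plays $\rho$. Since $i$ is an $a$-event, cancelling the resets on $b$-events keeps $(i,j)$ measured. Hence $\rho$ passes the test.

*Item 3.* Suppose $\rho$ separates $W$ from $u\in U$ and $\rho'$ does not. Consider the two strategies built from $\rho$ and $\rho'$, with $r_1=\emptyset$ and the index of $Pu$. They give $K$-closed words $\gamma$ and $\gamma'$ to $PW$, which depend only on $\rho$ and $\rho'$ respectively.

All clocks exceed $K$ when the tag starts. So the two strategies give the positive observation the $K$-closed words $\gamma\eta$ and $\gamma'\eta$, with the same suffix $\eta$. The first is valid by Lemma 1, and the second is a conflict. A recognizer must therefore reach different nodes on $\gamma$ and $\gamma'$. ∎

**Proof of Theorem 2.** In $W$, all distances between distinct events lie in $(0,\frac12)$. Hence
$$\Delta(W,u_i^+)=\{(i,i+1)\},\qquad \Delta(W,u_i^-)=\{(h,j)\mid 1\le h<i<j\}.$$
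So $u_i^+$ is separated exactly when $r_i\neq\emptyset$. If $u_i^-$ is separated then $r_i=\emptyset$, and the converse holds when the clock is reset at the first event of $W$.

If a reset word passes all tests, then making variable $i$ true when $r_i\ne\emptyset$ satisfies the formula. Conversely, given a satisfying assignment, resetting at event 1 and at the true variables passes all tests. By Proposition 2, $\gamma_0$ is valid exactly when the formula is satisfiable.

Validity is in NP: guess a reset word for each observation, and check that the guesses come from one winning strategy that agrees with the state. This proves item 1.

A formula of size $L$ gives $m=n+O(\log L)$. An algorithm as in item 2 would decide satisfiability in time $(2-\varepsilon)^nL^{O(1)}$, contradicting SETH.

For item 3, use the single test $(W,\{u_2^+,\dots,u_{n+1}^+\})$. Each of the $2^n$ subsets is the set separated by some reset word. We have $m=n+O(\log n)$ and $N=O(n)$, and Proposition 2 applies. ∎

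**Proof of Lemma 2.** The odd and even parts of a schedule can be chosen independently. We manage the odd part as a stack, driven by $p$ triples of bits $(\alpha_i,\alpha'_i,\alpha''_i)$:

- if $\alpha_i=1$, push $2i-1$ at step $2i-1$;
- if $\alpha'_i=1$, pop at step $2i$;
- if $\alpha''_i=1$, pop at step $2i+1$, before any push of that step.

There are $\sum_j\binom pj\binom{2p}j=\binom{3p}p$ sequences with $\sum_i(\alpha_i-\alpha'_i-\alpha''_i)=0$. Rotating the triples to start just after a minimum of the partial sums makes all partial sums nonnegative. Within a triple, the push precedes the pops. So at least $\frac1p\binom{3p}p$ sequences never pop an empty stack and end with an empty one.

The odd tops determine the sequence. An element $y$ is pushed exactly when it is the top after step $y$. It is then popped at step $s+1$, where $s$ is the last step after which it is the top.

The even part is handled in the same way, one step later, and is empty after step $2p+2=T$. ∎

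**Proof of Proposition 3.** *Item 1.* Let $H$ be the held set at the end of a full round, and let $g$ perform step $s<T$ in that round. Then $H$ contains a member of $\mathcal A(g,s)$. Otherwise, the positions from the first $s$ steps of $g$ that are outside $H$ would form a set $Q$ whose probe test fails.

For $s=1,\dots,T-1$, these members belong to different groups. Their cardinalities add up to $k$, and $|H|\le k$. So $H$ is exactly their union. In particular, the tops of the sets of held steps in the lanes of $g$ add up to $\varphi_s$.

Fix an inner group $g$. Let $\pi$ be the vector listing, for each lane and each $1\le s<T$, the two tops of the steps held at the end of the round in which $g$ performs step $s$. Its entries add up to $\sum_s\varphi_s$. So do those of the vector $\pi_f$ formed by the profiles of any $f\in\mathcal F$.

Suppose $u(\lambda,s,y)$ is separated. By (2), some step $y'$ of $\lambda$, with $y\le y'\le s$ and the parity of $y$, is held until some step $s'>s$. It is therefore held at the end of the round of step $s$, and the corresponding entry of $\pi$ is at least $y$.

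Selecting $f$ thus implies $\pi\ge\pi_f$ in every entry. The sums are equal, so $\pi=\pi_f$. Different plans have different vectors, so at most one is selected.

*Item 2.* Give arbitrary plans of $\mathcal F$ to the other groups. After event $j$, require from each lane the positions of its set $Y_s$, where $s$ is the number of steps the lane has performed. Let $B_j$ be the set of all required positions. Then $B_0=\emptyset$ and $B_j\subseteq B_{j-1}\cup\{j\}$.

We claim that $|B_j|\le k$. Suppose event $j$ belongs to step $s$ of group $g$.

- The groups $g-1,g-2,\dots$ have completed steps $s+1,s+2,\dots$, or are finished. They contribute at most $\sum_{s'>s}h_{s'}$.
- The groups $g+1,g+2,\dots$ have completed steps $s-2,s-3,\dots$, or have not started. They contribute at most $\sum_{s'<s-1}h_{s'}$.
- Each lane of $g$ is at step $s-1$ or $s$, so $g$ contributes at most $h_{s-1}+h_s$.

Since $h_0=h_T=0$, the total is at most $k$.

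We can therefore maintain $B_j\subseteq H_j$. If $j\notin B_j$, reset nothing. If $j\in B_j$, at most $k-1$ clocks are needed for the rest of $B_j$, and we reset another one.

This reset word holds a member of $\mathcal A(g,s)$ at the end of each relevant round, so it passes all probe tests. It holds each $y\in Y_s$ until step $s+1$ of the lane is read, so it measures the pair of steps $(y,s+1)$. By (2), it selects $f_g$. ∎

**Proof of Theorem 3.** *Item 1.* The constants $G,T,\beta,k,K$ depend only on $\varepsilon$. By (1), $(27/4-\varepsilon)^{GT/\beta}=2^{1-2\delta}$ for some $\delta>0$ that depends only on $\varepsilon$.

Fix $q$ and take a $q$-CNF formula with $n$ variables and no empty or repeated clause. Let $\nu=\lceil n/\beta\rceil$, and allot $\beta$ variables to each inner group, adding unused variables if needed. Identify $\mathcal F$ with $\{0,1\}^\beta$, so that a plan assigns values to the variables of its group.

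For a clause, list all pairs $(g_1,f_1),\dots,(g_c,f_c)$ such that $f_i$ gives some variable of $g_i$ a value satisfying the clause. We have $1\le c\le q2^\beta$. For every choice of words $u_i\in U(g_i,f_i)$, create the test $(W,\{u_1,\dots,u_c\})$. By distributivity, a reset word passes all these tests exactly when it selects $f_i$ in $g_i$ for some $i$. Take these tests for all clauses, together with all probe tests.

If the formula is satisfiable, item 2 of Proposition 3 gives a reset word passing every test. Conversely, a reset word passing every test selects at most one plan per inner group. The selected plans then form a partial assignment that satisfies every clause. By Proposition 2, $\gamma_0$ is valid exactly when the formula is satisfiable.

Each clause and each round gives a bounded number of tests, each with a bounded number of words. The observations thus have size polynomial in $n$, and $m=GTn/\beta+O(\log n)$. An algorithm running in time $(27/4-\varepsilon)^m\cdot\mathrm{poly}$ would decide satisfiability in time $2^{(1-2\delta)n}n^{O(1)}=O(2^{(1-\delta)n})$. As $\delta$ does not depend on $q$, this contradicts SETH.

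*Item 2.* Use the single test $(W,U)$, where $U$ is the union of all the sets $U(g,f)$. Then $N=O(\nu)$ and $m=GT\nu+O(\log\nu)$.

By Proposition 3, for each of the $2^{\beta\nu}$ choices of plans, some reset word selects exactly those plans. These reset words separate $W$ from pairwise distinct subsets of $U$. By Proposition 2, every validity recognizer has size at least $2^{\beta\nu}$. By (1), this is at least $(27/4-\varepsilon)^m$ for all large $\nu$. ∎
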